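\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\ve{\varepsilon}
\def\var{\operatorname{var}}

\title{Consensus based optimization with memory effects:\\ exact convergence of a finite swarm at fixed temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Consensus-Based Optimization with Memory Effects (CBO-ME) in the fully discrete mini-batch form used by Borghi, Grassi and Pareschi. The available guarantees for consensus methods leave an error which vanishes only as the number of particles or the inverse temperature $\alpha$ tends to infinity. We prove that with memory no such limit is needed. For a fixed, sufficiently large population, a fixed step and any fixed $\alpha\geq0$, all particles converge geometrically to the exact global minimizer, almost surely on the event that one of them visits a certain neighborhood of it. The minimizer must be unique and non-degenerate, and the noise must lie in an explicit heavy-tailed range, which contains the values tuned in the original benchmark experiments. Without memory, geometric convergence to the minimizer has probability zero, for every noise level and every subexponential schedule of $\alpha$. Finally, random selection of particles preserves exact convergence: enlarging the initial population drives the failure probability to zero, while the asymptotic cost bound stays the same.
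\end{abstract}

\tableofcontents

\section{Introduction}

Consensus-Based Optimization (CBO) \cite{pinnau,cjlz} is a gradient-free method in which particles drift towards a Gibbs average of their positions, and are perturbed in proportion to their distance from it. In CBO with Memory Effects (CBO-ME) the average is taken over the best points that the particles have visited. Memory was brought into this framework in \cite{totzeck,grassi}. Borghi, Grassi and Pareschi \cite{bgp} combined it with mini-batches and with a random selection strategy, which discards particles during the run. They observed that memory is most useful when the inverse temperature $\alpha$ is small, and that most particles can be discarded with little loss of accuracy.

The existing theory does not account for these observations. Convergence in mean-field law is proved in \cite{bgp} and in \cite{riedl} by the method of \cite{fkr}; see \cite{hqr,hkt} for second-order models. There the memory is regularized, the dynamics is contractive in mean square, and accuracy comes from the Laplace principle, so that $\alpha$ depends on the target error just as it does without memory. Moreover, the parameters that work best in the benchmarks of \cite{bgp} are far from mean-square contractive. The analysis of random selection in \cite{bgp} covers a finite horizon and a noise common to all particles.

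Later works have obtained mean-field estimates that are uniform in time \cite{ghkv}, almost sure stability and consensus for finitely many particles \cite{ghn,hhk}, better complexity for structured objectives \cite{brv}, and long-time guarantees for variants with non-degenerate noise \cite{bdp,fhkm,bhk}. Unregularized personal bests are treated in \cite{bdy}, in the limit of small steps. Where these works bound the optimization error of a finite swarm, the bound is positive once the parameters are fixed. The closest exact result known to us concerns Particle Swarm Optimization (PSO). Schmitt and Wanka \cite{sw} proved almost sure convergence to local optima in dimension one, and in higher dimension for a modified algorithm. They also identified the main obstruction: a finite swarm may lose its spread in some coordinates and then stagnate at a point that is not stationary, see also \cite{rsw}.

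In this work we prove that CBO-ME is an exact method. With all parameters fixed, the finite particle system converges geometrically to the minimizer itself, in any dimension (Theorem \ref{t:main}). The proof uses neither a mean-field limit nor the Laplace principle, and it covers $\alpha=0$, where the objective enters only through the comparisons that update the memory. We then show that the same conclusion fails almost surely for plain CBO (Theorem \ref{t:nomemory}), and that it survives random selection (Theorem \ref{t:selection}). Theorems \ref{t:main} and \ref{t:selection} require at least two mini-batches, and their constants are not of practical size.

Section \ref{s:alg} describes the algorithm and the parameter range. Section \ref{s:theory} states the results and explains the mechanism behind them. Section \ref{s:concl} lists what remains open. All proofs are in Appendix \ref{s:proofs}.

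\section{Consensus-based optimization with memory and mini-batches}\label{s:alg}

We look for the global minimizer $x^*$ of a continuous function $\F:\RR^d\to\RR$. Adding a constant to $\F$ does not affect the algorithm, so we assume $\F(x^*)=0$.

\subsection{Particles update rule}

Each particle $i=1,\dots,N$ has a position $x_i^k$ and a personal best $y_i^k$. The initial points $x_i^0=y_i^0$ are independent with law $\rho_0$. At step $k$ the particles are put in a uniformly random order and divided into consecutive batches of size $n$. The last batch is smaller if $n$ does not divide $N$. Let $B_i^k$ be the batch containing $i$. Particle $i$ follows the consensus point
\begin{equation}\label{e:cons}
\bar y_i^k=\frac{\sum_{j\in B_i^k}e^{-\alpha\F(y_j^k)}y_j^k}{\sum_{j\in B_i^k}e^{-\alpha\F(y_j^k)}}
\end{equation}
according to
\begin{equation}\label{e:update}
\begin{split}
x_i^{k+1}&=x_i^k+\lambda(\bar y_i^k-x_i^k)+\sigma(\bar y_i^k-x_i^k)\otimes\theta_i^k,\\
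y_i^{k+1}&=\begin{cases}x_i^{k+1}&\text{if }\F(x_i^{k+1})<\F(y_i^k),\\ y_i^k&\text{otherwise.}\end{cases}
\end{split}
\end{equation}
Here $\lambda\in(0,1)$, $\sigma>0$, $\alpha\in[0,\infty)$, and $\otimes$ is the component-wise product. The vectors $\theta_i^k\sim\mathcal N(0,\mathbf I_d)$ and the orderings are independent. This is the mini-batch scheme of \cite[Section 3.2.3]{bgp}, which follows \cite{cjlz}, run without a stopping criterion.

\subsection{Random selection strategy}

With random selection, only $N_k$ particles are active at step $k$. Let $\var(\mathbf x^k)$ and $\var(\tilde{\mathbf x}^{k+1})$ be the empirical variances of their positions before and after \eqref{e:update}. For $\mu\in(0,1)$, the rule of \cite{fhps,bgp} keeps a uniformly random subset of size
\begin{equation}\label{e:sel}
N_{k+1}=\min\Big\{N_k,\ \max\Big\{N_{\min},\Big\lfloor N_k\Big(1+\mu\,\frac{\var(\tilde{\mathbf x}^{k+1})-\var(\mathbf x^k)}{\var(\mathbf x^k)}\Big)\Big\rfloor\Big\}\Big\}.
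\end{equation}
We also consider the fastest schedule that this rule allows,
\begin{equation}\label{e:geo}
N_{k+1}=\max\{N_{\min},\lfloor(1-\mu)N_k\rfloor\}.
\end{equation}

\subsection{Comparison with the contractive regime}

Write $z_i^k=x_i^k-\bar y_i^k$. The position update becomes
\begin{equation}\label{e:A}
x_i^{k+1}=\bar y_i^k+A_i^k\otimes z_i^k,
\end{equation}
where the components of the $A_i^k$ are independent copies of $A\sim\mathcal N(1-\lambda,\sigma^2)$. The discrete form of the usual condition $2\lambda>\sigma^2$ is $\EE A^2<1$. We work in the disjoint range
\begin{equation}\label{e:window}
\EE\log|A|<0<\log\EE|A|.
\end{equation}
By the first inequality, a particle converges almost surely to a consensus point that does not move; this stabilization by noise is also discussed in \cite{ghn}. By the second, its expected distance from that point grows.

For $\lambda=0.01$, condition \eqref{e:window} is approximately $0.51<\sigma<1.56$. The benchmarks of \cite{bgp} use this $\lambda$ with $\sigma=0.8$ and $\sigma=1.1$. The pair $(\EE\log|A|,\EE|A|)$ is then about $(-0.25,1.07)$ and $(-0.18,1.21)$, respectively.

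\section{Theoretical analysis}\label{s:theory}

\subsection{Exact convergence at fixed temperature}

\begin{assumption}\label{a:F}
\leavevmode
\begin{enumerate}[label=A\arabic*]
\item $\F$ is continuous and $\F(x)\to\infty$ as $|x|\to\infty$.
\item\label{a:loc} There are $\delta>0$ and a strongly convex function $G$ with Lipschitz gradient such that $\min\{\F,3\delta\}=\min\{G,3\delta\}$ on $\RR^d$.
\item $\rho_0$ has a density and compact support.
\end{enumerate}
\end{assumption}

We write $U=\{\F<\delta\}$. Given A1, condition \ref{a:loc} holds whenever $x^*$ is the only global minimizer and $\F$ is $C^2$ near $x^*$ with positive definite Hessian. Indeed, let $Q$ be the second-order Taylor polynomial at $x^*$ and $\chi$ a smooth cutoff. Take $G=Q+\chi((\cdot-x^*)/r)(\F-Q)$ with $r$ small, and then $\delta$ small. The Rastrigin, Griewank and Rosenbrock functions are examples.

\begin{theorem}[Exact convergence]\label{t:main}
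Assume \eqref{e:window} and Assumption \ref{a:F}, and fix $\alpha\in[0,\infty)$ and an integer $q\geq2$. There is $n_0$ such that for every $n\geq n_0$ there is $\gamma>0$ with the following property. For the system \eqref{e:cons}--\eqref{e:update} with $N=qn$ particles, almost surely on the event that some particle visits $U$,
\begin{equation}\label{e:rate}
\limsup_{k\to\infty}\frac1k\log\max_i\big(|x_i^k-x^*|+|y_i^k-x^*|\big)\leq-\gamma.
\end{equation}
In particular, \eqref{e:rate} has probability at least $1-(1-\rho_0(U))^N$. If $\F$ is strongly convex with Lipschitz gradient, one can choose $\delta$ with $\rho_0(U)=1$.
\end{theorem}

No parameter depends on a target accuracy. A single run attains every accuracy $\epsilon$, after $O(\log(1/\epsilon))$ evaluations of $\F$. The core of the theorem is the convex case.

\begin{proposition}[Convex objectives]\label{p:core}
Assume \eqref{e:window}. Let $\F$ be $1$-strongly convex with $L$-Lipschitz gradient, and let $q\geq2$, $K\geq1$ and $N=qn$. Consider any initial state $(x_i^0,y_i^0)_{i\le N}$ such that $\alpha\max_i\F(y_i^0)\leq\log K$ and, in every coordinate $m$, the sets $\{x_{i,m}^0,y_{i,m}^0\}$ are pairwise disjoint. If $n\geq n_0(\lambda,\sigma,d,q,L,K)$, then \eqref{e:rate} holds almost surely, with $\gamma>0$ independent of the initial state.
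\end{proposition}

To prove it, we show that a coordinate in which the swarm has become very thin spreads out again. Condition \eqref{e:window} gives a unique $\kappa\in(0,1)$ with $\EE|A|^\kappa=1$. As in the theory of random recursions \cite{kesten,goldie}, a displacement is amplified by a factor $t$ with probability about $t^{-\kappa}$. Suppose that the personal bests have range $M$ in some coordinate. Reshuffling the batches displaces the particles by at least about $M/n$, and the largest of $n$ excursions then has size $n^{1/\kappa-1}M\gg M$. If such an excursion is stored in memory, the range grows.

The difficulty is that the objective decides what is stored, and the decision depends on all the other coordinates. We resolve it in three steps.
\begin{itemize}
\item For one particle following prescribed consensus points, selection by the objective cannot filter out the excursions (Lemma \ref{l:outlier}).
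\item The number of excursions concentrates so strongly that a union bound over all paths of the consensus points is affordable (Lemma \ref{l:range}). This covering argument, of a kind standard for empirical processes, replaces propagation of chaos.
\item By convexity, a fixed fraction of the memory is renewed often enough (Proposition \ref{p:renew}).
\end{itemize}
The idea of tracking the spread of a swarm coordinate by coordinate is due to \cite{sw}.

\subsection{Necessity of memory}

Plain CBO is obtained by using $x_j^k$ instead of $y_j^k$ in \eqref{e:cons}. For it we allow any deterministic schedule $\alpha_k\in[0,\infty)$, and also a single batch.

\begin{theorem}[No geometric convergence without memory]\label{t:nomemory}
Under Assumption \ref{a:F}, consider plain CBO with any $\lambda\in(0,1)$, $\sigma>0$, $n\geq2$, $q\geq1$ and $N=qn$. The event
\[
\Big\{x_i^k\to x^*\text{ for all }i,\ \text{ and }\ \alpha_k\max_i\F(x_i^k)\leq e^{-(\log k)^3}\text{ for all large }k\Big\}
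\]
has probability zero. In particular, if $\log(1+\alpha_k)=o(k)$, then almost surely the particles do not all converge geometrically to $x^*$.
\end{theorem}

This covers every fixed $\alpha$, as well as the schedule $\alpha_k=\alpha_0k\log_2k$ of \cite{bgp}.

\subsection{Random selection analysis}

\begin{theorem}[Exact convergence with random selection]\label{t:selection}
In the setting of Theorem \ref{t:main}, assume $\rho_0(U)>0$. Start with $N_0\geq N_{\min}:=qn$ particles and apply \eqref{e:sel} or \eqref{e:geo}. Almost surely $N_k=N_{\min}$ for all large $k$. With probability at least $1-CN_0^{-c}$, the remaining particles satisfy \eqref{e:rate} with the same $\gamma$. The constants $C,c>0$ do not depend on $N_0$.
\end{theorem}

\begin{remark}
On this event, accuracy $\epsilon$ costs at most $(N_{\min}/\gamma+o(1))\log(1/\epsilon)$ evaluations as $\epsilon\to0$, whatever $N_0$ is. The discarded particles add a finite cost that does not depend on $\epsilon$. For \eqref{e:geo}, this cost is of order $\sum_k(N_k-N_{\min})\leq N_0/\mu$.
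\end{remark}

\section{Conclusions}\label{s:concl}

Memory changes what a consensus method can achieve at fixed temperature. With it, a finite swarm converges geometrically to the exact minimizer, and random selection preserves this property. Without it, such convergence has probability zero.

Several cases are not covered. The proof uses reshuffling to turn the spread of the personal bests into displacements, so the single-batch algorithm, used for the benchmarks of \cite{bgp}, remains open. So do unbounded schedules of $\alpha$, non-smooth minima, and parameters outside \eqref{e:window}, such as those of the MNIST experiment in \cite{bgp}. We do not claim that \eqref{e:window} is necessary. Finally, $n_0$ and $\gamma$ depend on the dimension and on the objective, and the $n_0$ given by the proof is far larger than the batches used in practice.

\appendix
\section{Proofs}\label{s:proofs}

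\subsection{Notation and auxiliary lemmas}\label{s:aux}

Sections \ref{s:aux}--\ref{s:core} are in the setting of Proposition \ref{p:core}. Unless stated otherwise, the constants $c,C>0$ depend only on $\lambda,\sigma,d,q,L,K$, and $n$ is large in terms of these. We set
\[
\Lambda=\lceil\log n\rceil,\quad T_1=\Lambda^5,\quad J=\Lambda^{13},\quad T=JT_1=\Lambda^{18},\quad\Gamma=\Lambda^{40},\quad\Xi=\Lambda^{60},\quad\eta=e^{-40\Xi}.
\]
A quantity is \emph{negligible} if it is $O(\Lambda^{-a})$ for every $a$, uniformly in the initial state. An event is negligible if its probability is. A union of $\Lambda^{C}$ such events is negligible.

Let $\G_k$ be generated by the batches and the noise of the steps before $k$, and let $f_i^k=\F(y_i^k)$. Particle $i$ is \emph{updated} at time $k$ if $y_i^k\neq y_i^{k-1}$. We put $R_k=\max_i(f_i^k)^{1/2}$. This sequence is non-increasing, and $|y_i^k-x^*|\leq\sqrt2R_k$.

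The function $s\mapsto\log\EE|A|^s$ is strictly convex. By \eqref{e:window} it has a zero $\kappa\in(0,1)$, and
\[
\mu_\kappa:=\EE|A|^\kappa\log|A|>0,\qquad\beta:=\EE|A|^p<1\quad\text{for }p:=\kappa/2.
\]
By \eqref{e:A}, the quantity $X_k=\sum_{i,m}|x_{i,m}^k-x_m^*|^p$ satisfies
\begin{equation}\label{e:moment}
\EE[X_{k+1}\mid\G_k]\leq\beta X_k+CNR_k^p.
\end{equation}

Let $Y_m(k)$ be the range of $(y_{i,m}^k)_{i\le N}$, and $Y_m^-(k)$ the smallest range obtained after deleting one particle. With a constant $\tau\in(0,1/4]$ fixed in Proposition \ref{p:renew}, the \emph{diversity} of the swarm is
\[
D_k=\max_{|S|=\lceil\tau N\rceil}\ \min_m\ \min_{i\neq j\in S}\operatorname{dist}\big(\{x_{i,m}^k,y_{i,m}^k\},\{x_{j,m}^k,y_{j,m}^k\}\big).
\]
Thus $D_0>0$ and $D_k\leq Y_m^-(k)\leq Y_m(k)\le 3R_k$. We often use the martingale law of large numbers: for an adapted sequence with bounded second moments, the averages of its terms and of their conditional means differ by $o(1)$ almost surely.

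\begin{lemma}\label{l:ball}
Fix a coordinate and omit its index. Conditionally on $\G_k$ and the batches of step $k$, for $i\neq j$, $u>0$ and $\G_k$-measurable $a$,
\begin{align*}
\PP\big(|x_i^{k+1}-a|<u\max\{|x_i^k-a|,|z_i^k|\}\big)&\leq Cu,\\
\PP\big(|x_i^{k+1}-x_j^{k+1}|<u\max\{|x_i^k-x_j^k|,|z_i^k|,|z_j^k|\}\big)&\leq Cu.
\end{align*}
Consequently $\PP(D_{k+1}<uD_k\mid\G_k)\leq CN^2u$, and the sets $\{x_{i,m}^k,y_{i,m}^k\}$ stay pairwise disjoint almost surely.
\end{lemma}
\begin{proof}
If $\xi$ is Gaussian with mean $b$ and standard deviation $s\geq0$, then
\begin{equation}\label{e:ball}
\PP(|\xi|<u\max\{|b|,s\})\leq2u.
\end{equation}
This follows by bounding the density, separately for $s\geq|b|$ and for $s<|b|$, $u\leq1/2$. The variable $x_i^{k+1}-a$ has $b=x_i^k-a-\lambda z_i^k$ and $s=\sigma|z_i^k|$, so $\max\{|b|,s\}\geq c\max\{|x_i^k-a|,|z_i^k|\}$. The second bound is obtained in the same way. The consequences follow because $y_j^{k+1}\in\{y_j^k,x_j^{k+1}\}$.
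\end{proof}

At each time and in each coordinate, designate one particle with the largest and one with the smallest $y_{i,m}^k$ as \emph{extreme}. Particle $i$ is \emph{isolated at $a$} if $y_{i,m}^k$ lies strictly on one side of $a$ and all other $y_{l,m}^k$ lie strictly on the other side. At most one particle is isolated at a given $a$, and it is extreme.

\begin{lemma}[Reshuffling]\label{l:shuffle}
Let $a$ be $\G_k$-measurable and $r=\max_{l\neq i}|y_{l,m}^k-a|$. If $i$ is not isolated at $a$, then
\[
\PP\Big(|\bar y_{i,m}^k-a|\geq\frac r{2Kn}\ \Big|\ \G_k\Big)\geq\frac1{4q}.
\]
We always have $r\geq Y_m^-(k)/2$. If $i$ is not extreme, then $r=\max_l|y_{l,m}^k-a|\geq Y_m(k)/2$.
\end{lemma}
\begin{proof}
Omit $k$ and $m$. Rescale the Gibbs factors to numbers $\omega_j\in[1,K]$ and put $Z=\sum_{j\in B_i}\omega_j(y_j-a)$. Then $|\bar y_i-a|\geq|Z|/(Kn)$. By symmetry, assume $y_l-a=r>0$ for some $l\neq i$.

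Suppose that $y_{l'}\leq a$ for some $l'\neq i$. Exchanging $l$ and $l'$ is a measure-preserving involution of the partitions in which exactly one of them is in $B_i$, and it changes $Z$ by at least $r$. Hence
\[
\PP(|Z|\geq r/2)\geq\frac{n-1}{N-1}\cdot\frac{N-n}{N-2}\geq\frac1{4q}.
\]
If there is no such $l'$, then all $y_j\geq a$, because $i$ is not isolated. In that case $Z\geq r$ whenever $l\in B_i$.
\end{proof}

\begin{lemma}\label{l:descent}
We have
\begin{equation}\label{e:jensen}
\F(\bar y_i^k)\leq\frac1n\sum_{j\in B_i^k}f_j^k-\frac1{2Kn}\sum_{j\in B_i^k}|y_j^k-\bar y_i^k|^2.
\end{equation}
Moreover, for $u\in(0,1]$, conditionally on $\G_k$ and the batches, with probability at least $(cu)^d$,
\begin{equation}\label{e:descent}
\F(x_i^{k+1})\leq\F(\bar y_i^k)-\frac u2\sum_m|\partial_m\F(\bar y_i^k)z_{i,m}^k|+\frac{Lu^2}2|z_i^k|^2.
\end{equation}
\end{lemma}
\begin{proof}
The normalized weights are at least $1/(Kn)$. They are non-increasing in $f_j^k$, so the weighted mean of the $f_j^k$ is at most their plain mean. Strong convexity now gives \eqref{e:jensen}. For \eqref{e:descent}, require that each $A_{i,m}^k$ has modulus in $[u/2,u]$ and that $A_{i,m}^kz_{i,m}^k\partial_m\F(\bar y_i^k)\leq0$.
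\end{proof}

\begin{lemma}\label{l:super}
Let $Z_k\geq0$ and $r_k>0$ be adapted, with $r_k$ non-increasing and $\EE[Z_{k+1}\mid\G_k]\leq\beta Z_k+Br_k$. For $M>0$ let $\nu_k=\#\{h<k:Z_h>Mr_h\}$. Then
\[
(Z_k+Mr_k)\exp\big(\tfrac12(1-\beta)\nu_k-Bk/M\big)
\]
is a supermartingale.
\end{lemma}
\begin{proof}
The conditional mean of $(Z_{k+1}+Mr_{k+1})/(Z_k+Mr_k)$ is at most $1+B/M-(1-\beta)Z_k/(Z_k+Mr_k)$. Use $1+t\le e^t$.
\end{proof}

\subsection{Renewal of the memory}

Let $W_m(k)$ be the range of the $m$-th coordinates of all $2N$ points $x_i^k,y_i^k$, and put
\[
H_k=\sum_mW_m(k)^2+\sum_mW_m(k)\,|\partial_m\F(y_1^k)|\ \geq D_k^2.
\]
Replacing $y_1^k$ by another point of the bounding box of the $2N$ points changes $H_k$ by at most a constant factor. The oscillation of $\F$ on this box is at most $CH_k$. We call the intervals $(jT_1,(j+1)T_1]$ \emph{blocks}. A block is \emph{renewing} if at least $\tau N$ particles are updated in it.

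\begin{proposition}[Renewal or contraction]\label{p:renew}
There is a constant $\tau\in(0,1/4]$ such that, for every initial state,
\[
\EE\max\Big\{\log\frac{H_{T_1}}{H_0},-1\Big\}\leq-\frac12+C\Lambda^6\,\PP\big((0,T_1]\text{ is renewing}\big).
\]
The variable on the left has a second moment that is bounded uniformly in the initial state.
\end{proposition}
\begin{proof}
By \eqref{e:A}, $H_{k+1}\leq C(1+\max_{i,m}|A_{i,m}^k|)^2H_k$. This gives the second moment bound. It also gives $\log(H_{T_1}/H_0)\leq\Lambda^6$, unless some $|A_{i,m}^k|$ exceeds $\Lambda$. By the Cauchy--Schwarz inequality, that event contributes a negligible amount to the expectation. It therefore suffices to prove, up to a negligible term, that
\begin{equation}\label{e:goal}
\PP(H_{T_1}>H_0/e)\leq C\,\PP\big((0,T_1]\text{ is renewing}\big).
\end{equation}

\textbf{Step 1: a decreasing envelope.} Let $\vartheta$ be a median of the $f_i^0$, and $y_*$ a coordinatewise median of the $y_i^0$. Call $i$ \emph{upper} if $f_i^0\geq\vartheta$ and \emph{lower} if $f_i^0\leq\vartheta$. Put
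\[
V_k=\frac1N\sum_i|y_i^k-y_*|^2,\qquad r_k^2=C_0H_0\,e^{-k/(20\Lambda^3)}.
\]
We choose $C_0$ so that $\max_if_i^0-\vartheta$, $\sum_mW_m(0)^2$ and all $W_m(0)|\partial_m\F(y_*)|$ are at most $0.7r_0^2$. Let $k_*\geq1$ be the first time $k$ at which one of the following holds:
\begin{enumerate}[(a)]
\item at least $\tau N$ particles have been updated in $(0,k]$;
\item $V_k>40Kr_k^2$;
\item $|\partial_m\F(y_*)|\,|y_{l,m}^k-y_{*,m}|>n^2r_k^2$ for some $l,m$.
\end{enumerate}
We always have $|\bar y_i^k-y_*|^2\leq KqV_k$. Define independent processes by
\[
Z_{i,m}^0=1,\qquad Z_{i,m}^{k+1}=e^{1/(20\Lambda^3)}\big(|A_{i,m}^k|Z_{i,m}^k+|1-A_{i,m}^k|\big).
\]
Induction in \eqref{e:A} shows that, for $k\leq k_*$,
\begin{equation}\label{e:dom}
|x_{i,m}^k-y_{*,m}|\leq Cr_kZ_{i,m}^k,\qquad|\partial_m\F(y_*)|\,|x_{i,m}^k-y_{*,m}|\leq n^2r_k^2Z_{i,m}^k.
\end{equation}
Each process satisfies $\EE[(Z^{k+1})^p\mid\G_k]\leq\frac{1+\beta}2(Z^k)^p+C$. Hence, outside a negligible event, $Z_{i,m}^k\leq n^{3/p}$ for all $i,m$ and $k\leq T_1$. If in addition $k_*\geq T_1$, then \eqref{e:dom} at time $T_1$ and the failure of (b), (c) at time $T_1-1$ give
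\[
H_{T_1}\leq n^Cr_{T_1}^2=C_0n^Ce^{-\Lambda^2/20}H_0<H_0/e.
\]
It remains to bound $\PP(k_*<T_1)$.

\textbf{Step 2: the values follow the envelope.} Call $i$ \emph{calm} at time $k$ if $\max_mZ_{i,m}^k\leq C_1$. By the moment recursion, we can choose $C_1,C_2$ so that this has probability at least $3/4$, and also conditional probability at least $3/4$ given $\G_{k-C_2\Lambda}$ whenever $\max_mZ_{i,m}^{k-C_2\Lambda}\leq n^{3/p}$. A calm particle has $|z_i^k|\leq Cr_k$ if $k<k_*$. Fix a constant $u$ such that $Lu^2|z_i^k|^2/2\leq0.1r_k^2$ in this case.

Outside a negligible event, the following hold up to time $T_1$:
\begin{itemize}
\item every batch contains at least $0.4n$ lower particles;
\item at every time, at least $N/4$ upper particles are calm;
\item for every $i$, any $\Lambda^3$ consecutive steps include one at which $i$ is calm and \eqref{e:descent} holds.
\end{itemize}
The first two follow from Hoeffding's inequality, for sampling without replacement and for independent variables respectively. For the third, divide the steps into $c\Lambda^2$ groups of length $C_2\Lambda+1$. Each group succeeds with conditional probability at least $c$ if it starts with $\max_mZ_{i,m}\le n^{3/p}$, and $NT_1e^{-c\Lambda^2}$ is negligible.

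These properties imply
\begin{equation}\label{e:level}
\max_if_i^k\leq\vartheta+r_k^2\qquad\text{for }k\leq\min\{k_*,T_1\}.
\end{equation}
For $k\leq\Lambda^3$ this follows from the choice of $C_0$. For larger $k$, take a step $h\in[k-\Lambda^3,k)$ as in the third property. By induction and \eqref{e:jensen}, $\F(\bar y_i^h)\leq\vartheta+0.6r_h^2$. Hence $f_i^k\leq\vartheta+0.7r_h^2\leq\vartheta+r_k^2$.

\textbf{Step 3: leaving the envelope causes renewal.} Condition on $\G_k$, where $k=k_*<T_1$. Suppose that (a) fails, that \eqref{e:level} holds at time $k$, and that the set $\mathcal U$ of calm upper particles has at least $N/4$ elements. We claim that the expected number of $i\in\mathcal U$ with $\F(x_i^{k+1})<\vartheta$ is at least $c_1N$, where $c_1>0$ does not depend on $\tau$.

In each coordinate, at least $N/4$ particles that have not been updated lie weakly on each side of $y_{*,m}$. It follows that $V_k\leq5\var(\mathbf y^k)$ and $Y_m(k)\geq\max_l|y_{l,m}^k-y_{*,m}|$.

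Suppose that (b) holds. The variance of the plain batch means has expectation at most $\var(\mathbf y^k)/n$. So, with probability at least $1/2$, the average variance within the batches is at least $V_k/10$ and every batch contains at least $n/8$ elements of $\mathcal U$. Averaging \eqref{e:jensen} over the batches, we then find a batch with
\[
\F(\bar y_i^k)\leq\vartheta+r_k^2-\frac{V_k}{20K}\leq\vartheta-\frac{V_k}{40K}.
\]
Its calm members have $|z_i^k|^2\leq CV_k$. The claim follows from \eqref{e:descent} with a small constant $u$.

Suppose that (c) holds and (b) fails. Then $|y_l^k-y_*|\leq C\sqrt n\,r_k$, so $|\partial_m\F(y_*)|\geq cn^{3/2}r_k$. As $|\bar y_i^k-y_*|\leq Cr_k$, we get $|\partial_m\F(\bar y_i^k)|\geq|\partial_m\F(y_*)|/2$. For a non-extreme $i\in\mathcal U$, Lemma \ref{l:shuffle} with $a=x_{i,m}^k$ gives $|z_{i,m}^k|\geq Y_m(k)/(4Kn)$ with probability at least $1/(4q)$. In that case \eqref{e:descent} with $u=1$ gives $\F(x_i^{k+1})\leq\vartheta+Cr_k^2-cnr_k^2<\vartheta$. This proves the claim.

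Consequently, with conditional probability at least $c_1/2$, at least $c_1N/2$ upper particles sample a value below $\vartheta$. All of them have been updated in $(0,k+1]$. Taking $\tau=\min\{c_1/2,1/4\}$ proves \eqref{e:goal}.
\end{proof}

\subsection{Growth of the diversity}

We first exclude times at which many positions are packed on a scale far below that of the personal bests. Put $\ve_0=\tau/(8(dq+2))$. Choose a shortest closed interval containing $\lceil\ve_0N\rceil$ of the numbers $x_{i,m}^k$. Denote its length by $w_m(k)>0$ and its midpoint by $a_m(k)$. Time $k$ is \emph{regular} if
\[
|y_{l,m}^k-a_m(k)|\leq e^\Gamma w_m(k)\qquad\text{for all }l,m.
\]

\begin{lemma}\label{l:regular}
Almost surely, the irregular times have upper density at most $C/\Gamma$.
\end{lemma}
\begin{proof}
Let $\xi_k$ be the average, over $m$ and $i\neq j$, of
\[
\min\Big\{\Gamma,\ \log\frac{|x_{i,m}^{k+1}-x_{j,m}^{k+1}|}{|x_{i,m}^k-x_{j,m}^k|}\Big\}.
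\]
By Lemma \ref{l:ball}, each term has bounded second moment, and conditional mean at least $-C$ given $\G_k$ and the batches. Suppose that regularity fails in coordinate $m$. Consider pairs $i,j$ with positions in the chosen interval and $i$ not extreme; they form a fraction at least $c$ of all pairs. By Lemma \ref{l:shuffle} with $a=x_{i,m}^k$, with probability at least $1/(4q)$ we have $|z_{i,m}^k|\geq e^{\Gamma/2}w_m(k)$. On this event, the term has conditional mean at least $\Gamma/2-C$ by Lemma \ref{l:ball}. Therefore
\[
\EE[\xi_k\mid\G_k]\geq-C+c\Gamma\,\mathbf 1_{\{k\text{ irregular}\}}.
\]
By \eqref{e:moment} and the Borel--Cantelli lemma, the positions grow at most polynomially. Telescoping gives $\sum_{h<k}\xi_h\leq o(k)$. The martingale law of large numbers concludes the proof.
\end{proof}

The next lemma concerns one coordinate of one particle. The numbers $b_s$ stand for its consensus points, and the $h_s$ for the contribution of the other coordinates to the objective. Fix $\ve>0$ with $\kappa(1+4\ve)\leq1-2\ve$, and put $L_n=\lceil(1+3\ve)\mu_\kappa^{-1}\log n\rceil$.

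\begin{lemma}[Selection keeps outliers]\label{l:outlier}
Let $t\leq T$, and let $v_0,b_0,\dots,b_{t-1},h_0,\dots,h_t$ and $g\neq0$ be real numbers. With independent copies $A_s$ of $A$, define
\[
v_{s+1}=b_s+A_s(v_s-b_s),\qquad\xi_0=0,\qquad\xi_s=v_s-b_{s-1}\quad(s\geq1).
\]
Let $\hat s$ be the first minimizer of $h_s+g\xi_s$ over $0\leq s\leq t$. Let $I$ be an interval of length $4M$. Let $\mathcal T\subset\{1,\dots,t\}$ be such that for each $s\in\mathcal T$ there is $k\geq1$ with
\begin{equation}\label{e:kick}
L_n\leq s-2-k\leq L_n+\lceil\sqrt\Lambda\rceil,\qquad|b_k-b_{k-1}|\geq\frac M{8Kn}.
\end{equation}
If $\PP(\hat s\in\mathcal T,\ v_{\hat s}\in I)\geq\tau/32$, then $\PP(\hat s\geq1,\ v_{\hat s}\notin I)\geq cn^{-1+2\ve}$.
\end{lemma}
\begin{proof}
After reflecting the line and rescaling the $h_s$, we may assume $g=-1$. Put $\zeta_s=v_s-b_s$, so that $\xi_{s+1}=A_s\zeta_s$. Put $M'=n^\ve M$, and let $\mathcal M$ be the event that $|\xi_s|\geq M'/2$ and $v_s\in I$ for some $s\geq1$. If $\varphi$ is the density of $A$, the density of $A\zeta$ at a point $w\ne0$ is at most $\sup_a|a|\varphi(a)/|w|$, for every $\zeta\neq0$. Hence
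\begin{equation}\label{e:M}
\PP(\mathcal M)\leq CTn^{-\ve}.
\end{equation}
It suffices to bound from below the probability of $\mathcal O=\{\xi_{\hat s}\geq M'/2\}\setminus\mathcal M$. Let $s_0$ minimize $h_s$ over $\{0,\dots,t\}$, and let $s_1$ minimize it over $\mathcal T$. Both are deterministic. For every $s$,
\begin{equation}\label{e:compare}
\xi_{\hat s}\geq\xi_s+h_{\hat s}-h_s.
\end{equation}

\textbf{Case $h_{s_1}>h_{s_0}+M'$.} If $\hat s\in\mathcal T$, $v_{\hat s}\in I$ and $\mathcal M$ fails, then \eqref{e:compare} gives $\xi_{s_0}\leq-M'/2$. Thus $\PP(\xi_{s_0}\leq-M'/2)\geq\tau/64$. It follows that $s_0\geq1$ and $\PP(|\zeta_{s_0-1}|\geq cM')\geq\tau/128$. Since $A_{s_0-1}$ is an independent Gaussian variable, $\PP(\xi_{s_0}\geq M'/2)\geq c$. By \eqref{e:compare}, $\xi_{\hat s}\geq\xi_{s_0}$. Hence $\PP(\mathcal O)\geq c$.

\textbf{Case $h_{s_1}\leq h_{s_0}+M'$.} Now $\xi_{s_1}\geq2M'$ implies $\xi_{\hat s}\geq M'$, by \eqref{e:compare}. Take $k$ as in \eqref{e:kick} for $s=s_1$. Put $\Pi=\prod_{j=k+1}^{s_1-2}A_j$ and $d\mathbb Q=|\Pi|^\kappa d\PP$. Under the probability measure $\mathbb Q$ the $A_j$ are independent, and those in $\Pi$ have density $|a|^\kappa\varphi(a)$. In particular \eqref{e:M} holds for $\mathbb Q$. By the weak law of large numbers,
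\[
\mathbb Q\big(n^{1+2\ve}\leq|\Pi|\leq n^{1+4\ve}\big)=1-o(1).
\]

We have $\zeta_k=A_{k-1}\zeta_{k-1}+(b_{k-1}-b_k)$. With probability at least $c$ the two summands do not have opposite signs, and then $|\zeta_k|\geq M/(8Kn)$. Next, $\zeta_{s_1-1}$ equals $\Pi A_k\zeta_k$ plus a term that does not involve $A_k$. By \eqref{e:ball}, $|\zeta_{s_1-1}|\geq c|\Pi\zeta_k|$ with probability at least $1/2$, given all variables other than $A_k$. Finally, $\xi_{s_1}\geq|\zeta_{s_1-1}|$ with conditional probability at least $c$. Altogether $\mathbb Q(\xi_{s_1}\geq cn^{2\ve}M)\geq c$. As $cn^{2\ve}M\geq2M'$, we conclude that
\[
\PP(\mathcal O)\geq n^{-\kappa(1+4\ve)}\,\mathbb Q\big(\mathcal O\cap\{|\Pi|\leq n^{1+4\ve}\}\big)\geq cn^{-1+2\ve}.\qedhere
\]
\end{proof}

We now return to the interacting system on $[0,T]$. Let $\mathcal E$ be the event that, for all $k<T$, $m$ and $i\neq j$,
\begin{equation}\label{e:E}
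|A_{i,m}^k|\leq\Lambda,\qquad|x_{i,m}^{k+1}-x_{j,m}^{k+1}|\geq n^{-3}|x_{i,m}^k-x_{j,m}^k|,\qquad|x_{i,m}^{k+1}-a|\geq n^{-3}|x_{i,m}^k-a|,
\end{equation}
where $a$ ranges over $a_m(0)$, $y_{j,m}^0$ and the $x_{j,m}^r$ with $r\leq k$. By Lemma \ref{l:ball}, its complement has probability at most $CN^2T^2n^{-3}$, which is negligible. Put $M_0=n^{-3T_1}D_0$.

\begin{lemma}[Doubling of the range]\label{l:range}
Assume $D_0\leq\eta R_0$. Outside a negligible event, if all times in $[0,T]$ are regular, the following holds for all coordinates $\ell$, all $0\leq t_0<t\leq T$ and all $M\in\{2^hM_0:0\leq h\leq J\}$. If $Y_\ell^-(k)\geq M$ for $t_0\leq k<t$, and at least $\tau N/2$ particles are updated in $(t_0+T_1,t]$, then $Y_\ell^-(t)\geq2M$.
\end{lemma}
\begin{proof}
It suffices to treat fixed $\ell,t_0,t,M$. We bound the probability that $\mathcal E$ holds, all times are regular, and the implication fails. Write $a=(a_m(0))_m$, $w_m=w_m(0)$ and $\bar w=\max_mw_m$.

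\textbf{Step 1: localization.} We claim that all personal bests up to time $T$ lie in the box
\[
\mathcal Q=\prod_m[a_m-e^\Xi w_m,\ a_m+e^\Xi w_m].
\]
Fix $m$ and consider the particles whose positions are in the interval chosen at time $0$. Let $\varrho_k$ be the largest distance from $a_m$ of their positions $x_{i,m}^k$ and of all $y_{l,m}^k$. Then $\varrho_0\leq e^\Gamma w_m$. At time $k+1$, the positions and personal bests of these particles are within $(1+2\Lambda)\varrho_k$ of $a_m$. So $w_m(k+1)\leq2(1+2\Lambda)\varrho_k$, and regularity gives $\varrho_{k+1}\leq e^{2\Gamma}\varrho_k$. The claim follows. It also gives
\begin{equation}\label{e:w}
w_m\geq e^{-\Xi}D_0/2\qquad\text{for all }m.
\end{equation}

Suppose that $w_\ell>e^\Xi D_0$. After any one particle is deleted, at least $\lceil\ve_0N\rceil$ updated particles remain. Two of them satisfy $|x_{i,\ell}^0-x_{j,\ell}^0|\geq w_\ell$. By \eqref{e:E}, $|x_{i,\ell}^s-x_{j,\ell}^r|\geq n^{-3T}w_\ell\geq2M$ for all $r,s\leq T$, so $Y_\ell^-(t)\geq2M$. We may therefore assume
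\begin{equation}\label{e:thin}
w_\ell\leq e^\Xi D_0.
\end{equation}

\textbf{Step 2: environments.} An \emph{environment} is a list of $q$ points of $\mathcal Q$ for each step $k<T$, one for each batch. The actual consensus points form an environment. Round it to a grid in $\mathcal Q$ with mesh at most $e^{-20\Xi}w_m$ in coordinate $m$.

Given the batches and an environment, let $b_k$ be the point assigned to the batch of particle $i$ at step $k$. Call $i$ \emph{eligible} if
\begin{enumerate}[(E1)]
\item $|x_{i,m}^0-a_m|\leq e^{2\Xi}w_m$ for all $m$;
\item $|x_{i,m}^0-b_{0,m}|\geq w_m/2$ for all $m$;
\item any $\lceil\sqrt\Lambda\rceil$ consecutive steps $k\in(t_0,t)$ include one with $|b_{k,\ell}-b_{k-1,\ell}|\geq M/(8Kn)$.
\end{enumerate}
We count the exceptions for the rounded actual environment. By \eqref{e:E}, a particle violating (E1) stays outside $\mathcal Q$, so it is not updated. By the definition of $w_m$, at most $dq\ve_0N$ particles violate (E2).

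For (E3), apply Lemma \ref{l:shuffle} at the point $\bar y_{i,\ell}^{k-1}$. With conditional probability at least $1/(4q)$, either $i$ is extreme, or $Y_\ell^-(k)<M$, or $|\bar y_{i,\ell}^k-\bar y_{i,\ell}^{k-1}|\geq M/(4Kn)$. For a given particle, the probability that this fails $\lceil\sqrt\Lambda\rceil$ times in a row is at most $Te^{-c\sqrt\Lambda}$. By Markov's inequality, outside a negligible event it happens to at most $\ve_0N$ particles. At most $2T\leq\ve_0N$ particles are ever extreme in coordinate $\ell$. By \eqref{e:thin}, the rounding error is $o(M/n)$. So at most $2\ve_0N$ particles violate (E3).

In total, at most $\tau N/8$ updated particles are not eligible.

\textbf{Step 3: a fixed environment.} Fix the batches and a grid environment. Run each particle with its own noise, but with $b_k$ in place of $\bar y_i^k$. These auxiliary particles are independent. Consider an eligible one, and denote its positions by $x^s$ and its initial personal best by $y^0$. Put
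\[
\Theta=\bar w^2+\max_mw_m|\partial_m\F(a)|.
\]
Call the particle \emph{stable} if all its multipliers $A_m^k$ have modulus at most $\Lambda$, and the values $\F(y^0),\F(x^1),\dots,\F(x^T)$ differ pairwise by more than $e^{-8\Xi}\Theta$. We prove three facts.

\emph{(i) The particle is stable with probability at least $1-n^{-2}$.} If the multipliers are bounded by $\Lambda$, then (E1) gives
\begin{equation}\label{e:big}
|x_m^s-a_m|\leq e^{3\Xi}w_m\qquad\text{for all }m\text{ and }s\leq T.
\end{equation}
By (E2) and \eqref{e:ball}, outside an event of probability $CTn^{-3}$ we have $|x_m^s-b_{s,m}|\geq n^{-3s}w_m/2\geq e^{-\Xi}w_m$ for all $m$ and $s<T$. Whenever this holds at step $s$, the conditional density of $x_m^{s+1}$, given the past and the other coordinates, is at most $Ce^\Xi/w_m$. Consider the values of $x_m^{s+1}$, subject to \eqref{e:big}, for which $\F(x^{s+1})$ is within $e^{-8\Xi}\Theta$ of a given earlier value.

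If $\max_mw_m|\partial_m\F(a)|\geq e^{4\Xi}\bar w^2$, take the maximizing $m$. Then $|\partial_m\F|\geq|\partial_m\F(a)|/2$ on the box \eqref{e:big}, and these values form a set of length at most $Ce^{-8\Xi}w_m$. Otherwise take $m$ with $w_m=\bar w$. By strong convexity, the length is at most $C(e^{-8\Xi}\Theta)^{1/2}\leq Ce^{-2\Xi}w_m$. In both cases the conditional probability is at most $Ce^{-\Xi}$. A union bound over pairs of times proves (i).

\emph{(ii) For a stable particle, rounding does not affect which point is the personal best.} Suppose that the actual environment rounds to the fixed one. The actual and auxiliary positions then differ by at most $(3\Lambda)^Te^{-20\Xi}w_m\leq e^{-19\Xi}w_m$ in coordinate $m$. Their objective values differ by at most $Ce^{-16\Xi}\Theta$, which proves (ii). By \eqref{e:thin}, their $\ell$-th coordinates differ by $o(M)$.

\emph{(iii) For a stable particle, the personal best at time $t$ is chosen as in Lemma \ref{l:outlier}.} Put $v_s=x_\ell^s$ and $h_0=\F(y^0)$. For $s\geq1$, let $h_s$ be the value of $\F$ at $x^s$ with its $\ell$-th coordinate replaced by $b_{s-1,\ell}$. The $h_s$ depend only on the noise in the other coordinates. Choose $g\neq0$ within $\bar w$ of $\partial_\ell\F(a)$. By \eqref{e:big} and \eqref{e:thin},
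\begin{equation}\label{e:lin}
|\F(x^s)-h_s-g\xi_s|\leq Ce^{6\Xi}w_\ell\bar w\leq Ce^{7\Xi}D_0\bar w.
\end{equation}
Since the $y_i^0$ lie in $\mathcal Q$ and $|a-x^*|\leq|\nabla\F(a)|$, we have $R_0\leq C(e^\Xi\bar w+|\nabla\F(a)|)$. With \eqref{e:w}, this gives
\[
\Theta\geq ce^{-2\Xi}D_0R_0\geq ce^{38\Xi}D_0^2.
\]
As also $\Theta\geq\bar w^2$, we get $\Theta\geq ce^{19\Xi}D_0\bar w$. The error in \eqref{e:lin} is therefore at most $Ce^{-12\Xi}\Theta$. So the personal best is $x^{\hat s}$ if $\hat s\geq1$, and $y^0$ if $\hat s=0$.

\textbf{Step 4: union bound.} In addition to the grid environment, fix a grid value $o$ of coordinate $\ell$, and let $I=[o-2M,o+2M]$. There are at most $e^{C\Xi T}$ such pairs. For each eligible auxiliary particle consider the events
\[
\mathcal L_i=\{\hat s>t_0+T_1,\ v_{\hat s}\in I\},\qquad\mathcal O_i=\{\hat s\geq1,\ v_{\hat s}\notin I\},\qquad\mathcal N_i=\{i\text{ is not stable}\}.
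\]
If $Y_\ell^-(t)<2M$, all but one of the $y_{i,\ell}^t$ lie within $M$ of a common point of the $\ell$-th side of $\mathcal Q$. Round this point and the actual environment. By Steps 2 and 3, a failure of the lemma implies, outside a negligible event, that for some pair
\begin{equation}\label{e:bad}
\text{at least $\tau N/4$ of the $\mathcal L_i\cup\mathcal N_i$ occur, and at most one of the $\mathcal O_i\setminus\mathcal N_i$ occurs.}
\end{equation}

Fix the pair and condition on the batches. If at most $\tau N/16$ eligible particles have $\PP(\mathcal L_i)\geq\tau/16$, the first count in \eqref{e:bad} has mean at most $\tau N/8+1$. By Hoeffding's inequality, \eqref{e:bad} then has probability at most $e^{-cN}$.

Otherwise, consider a particle with $\PP(\mathcal L_i)\geq\tau/16$. With probability at least $\tau/32$, the conditional probability of $\mathcal L_i$ given its noise in the other coordinates is at least $\tau/32$. By (E3), Lemma \ref{l:outlier} applies with $\mathcal T=(t_0+T_1,t]$. With (i), it gives $\PP(\mathcal O_i\setminus\mathcal N_i)\geq cn^{-1+2\ve}$. The second count is a sum of independent indicators with mean at least $cn^{2\ve}$. By Chernoff's bound, \eqref{e:bad} has probability at most $\exp(-cn^{2\ve})$.

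Since $\Xi T=\Lambda^{78}$, the sum over all pairs is negligible.
\end{proof}

\begin{proposition}[Growth of the diversity]\label{p:growth}
Assume $D_0\leq\eta R_0$, and let $g$ be the number of renewing blocks in $(0,T]$. Outside a negligible event, if all times in $[0,T]$ are regular, then
\begin{equation}\label{e:growth}
\log(D_T/D_0)\geq g/4-7\Lambda^6.
\end{equation}
\end{proposition}
\begin{proof}
We work on $\mathcal E$ and assume the conclusion of Lemma \ref{l:range}.

\textbf{Step 1: the ranges.} Let $S$ attain the maximum in $D_0$. By \eqref{e:E}, the points of different particles of $S$ are $M_0$-separated in every coordinate at each time up to $T_1$. We claim that $Y_\ell^-(t)\geq M_0$ for all $\ell$ and $t\leq T$, and argue by induction on $t>T_1$. If fewer than $\tau N/2$ particles are updated in $(T_1,t]$, at least three members of $S$ keep their separated personal bests. Otherwise Lemma \ref{l:range} applies with $t_0=0$.

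Put $t_0=0$. Let $t_{h+1}$ be the end of the first renewing block contained in $(t_h+T_1,T]$, and let $t_{h_*}$ be the last time so defined. At most one block is skipped after each $t_h$, so $g\leq2h_*+1$. By Lemma \ref{l:range} and induction on $h$,
\begin{equation}\label{e:stages}
Y_\ell^-(t)\geq2^hM_0\qquad\text{for all }\ell,\quad t_h\leq t\leq T,\quad0\leq h\leq h_*.
\end{equation}

\textbf{Step 2: from range to separation.} Fix a coordinate and omit its index. Let $i\neq j$, $M\in\{2^hM_0:h\le J\}$, and suppose $Y^-(k)\geq M$. Each of the events
\[
|x_i^{k+1}-x_j^{k+1}|\geq M/n^2,\qquad|x_i^{k+1}-y_j^k|\geq M/n^2
\]
has probability at least $c$ given $\G_k$. For the first, one of $i,j$ is not isolated at $x_i^k$. For the second, $i$ is not isolated at $y_j^k$. In both cases apply Lemma \ref{l:shuffle} and then Lemma \ref{l:ball}. Hence, outside a negligible event, each of the two events occurs in every run of $\lfloor T_1/2\rfloor$ steps during which $Y^-\geq M$, simultaneously for all $i,j,M$ and all coordinates.

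Let $t\geq t_h+T_1$. Use the first event in the first half of $[t-T_1,t]$ and the second event in the second half. Then \eqref{e:E} and \eqref{e:stages} give
\begin{equation}\label{e:sep}
\min\{|x_i^t-x_j^t|,\ |x_i^t-y_j^t|\}\geq2^hM_0\,n^{-2-3T_1}.
\end{equation}
The same bound holds for $|y_i^T-y_j^T|$ if one of $i,j$ is updated after $t_h+T_1$: apply \eqref{e:sep} at the last such update.

If $h_*\geq1$, use these bounds with $h=h_*-1$, for the particles updated in the block ending at $t_{h_*}$. If $h_*=0$, use them with $h=0$ for the set $S$; pairs that are not updated after $T_1$ keep $M_0$-separated personal bests. In both cases $D_T\geq2^{h_*-1}n^{-2-6T_1}D_0$, which implies \eqref{e:growth}.
\end{proof}

\subsection{Proof of Proposition \ref{p:core}}\label{s:core}

\textbf{Step 1: the diversity is often comparable to $R_k$.} Let $g_j$ be the number of renewing blocks in the window $[jT,(j+1)T]$, and put $\Delta_j=\log(D_{(j+1)T}/D_{jT})$. Call the window \emph{diverse} if $D_{jT}>\eta R_{jT}$. Call it \emph{exceptional} if it is diverse, or contains an irregular time, or violates $\Delta_j\geq g_j/4-7\Lambda^6$. Put $e_j=(-\Delta_j-3T\Lambda)_+$. Then
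\begin{equation}\label{e:acc}
\Delta_j\geq g_j/4-7\Lambda^6-4\Lambda^{19}\,\mathbf 1_{\{j\text{ exceptional}\}}-e_j.
\end{equation}
The variable $e_j$ is at most the sum over the window of $(\log(D_k/D_{k+1})-3\log n)_+$. By Lemma \ref{l:ball}, it has bounded second moment and conditional mean at most $CT/n\leq1$.

Let $\bar\Delta$, $\bar g$ and $\bar\epsilon$ be the averages of $\Delta_j$, of $g_j$ and of the indicator in \eqref{e:acc} over the first $j$ windows. All of the following statements hold almost surely as $j\to\infty$. Since $D_k\leq3R_0$, we have $\bar\Delta\leq o(1)$. Sum Proposition \ref{p:renew} over the blocks, using the Markov property, the martingale law of large numbers and $H_k\geq D_k^2$. This gives, with a constant $C_3\ge1$,
\[
2\bar\Delta\leq-J/2+C_3\Lambda^6\bar g+o(1).
\]
Inserting this into the average of \eqref{e:acc}, we obtain
\[
4\Lambda^{19}\bar\epsilon\geq\frac{\Lambda^7}{8C_3}-7\Lambda^6-1-\Big(1-\frac1{2C_3\Lambda^6}\Big)\bar\Delta-o(1).
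\]
Hence the exceptional windows have lower density at least $c\Lambda^{-12}$.

By Lemma \ref{l:regular}, the windows containing an irregular time have upper density at most $CT/\Gamma=C\Lambda^{-22}$. By Proposition \ref{p:growth}, the other exceptional windows that are not diverse have negligible upper density. So, for large $n$, the diverse windows have lower density at least $c\Lambda^{-12}$. We now fix such an $n$. There is a deterministic $b>0$ such that, for all large $k$, at least $bk$ diverse windows are contained in $[0,k]$.

\textbf{Step 2: progress.} Fix $M>0$. Suppose that $D_k>\eta R_k$ and $X_k\leq MR_k^p$. We claim that
\begin{equation}\label{e:prog}
\PP\Big(R_{k+2}^2\leq\big(1-\tfrac1{4n}\big)R_k^2\ \Big|\ \G_k\Big)\geq c(n,M)>0.
\end{equation}
All $|z_i^k|$ are at most $C(M)R_k$. Let $S$ attain the maximum in $D_k$. For each batch and each coordinate, at most one member of $S$ in that batch has $|z_{i,m}^k|<D_k/2$. So we can find $q$ particles with $|z_{i,m}^k|\geq\eta R_k/2$ for all $m$. With probability at least $c(n,M)$, they all land in $\{\F\leq R_k^2/2\}$, while the multipliers of the other particles have modulus at most one. With probability at least $1/N!$, the next partition puts one of the $q$ particles in each batch. Then $\F(\bar y_i^{k+1})\leq(1-\frac1{2n})R_k^2$ for all $i$, by \eqref{e:jensen}. Applying \eqref{e:descent} to all particles, with $u=u(n,M)$ small, proves \eqref{e:prog}.

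\textbf{Step 3: the rate.} Apply Lemma \ref{l:super} to \eqref{e:moment}, with $r_k=R_k^p$ and $B=CN$. Choose $M$ with $B/M\leq(1-\beta)b/16$. A non-negative supermartingale is almost surely bounded, so
\[
p\log R_k\leq(1-\beta)(bk/16-\nu_k/2)+O(1).
\]
If $\nu_k\geq bk/4$, this gives $p\log R_k\leq-(1-\beta)bk/16+O(1)$. Otherwise, at least $bk/2$ diverse windows in $[0,k]$ start in a state to which \eqref{e:prog} applies. The martingale law of large numbers then gives $\log R_k\leq-c(n,M)bk+o(k)$. Thus $\limsup k^{-1}\log R_k<-\gamma_1$ almost surely, for a deterministic $\gamma_1>0$. This is the statement for the personal bests.

On the event that $R_k\leq C'e^{-\gamma_1k}$ for all $k$, the distance $|x_{i,m}^k-x_m^*|$ is bounded by the solution of
\[
Z^{k+1}=|A_{i,m}^k|Z^k+\sqrt2\,C'|1-A_{i,m}^k|e^{-\gamma_1k},\qquad Z^0=|x_{i,m}^0-x_m^*|.
\]
The moments $\EE(Z^k)^p$ decay geometrically, at a rate independent of $C'$ and $Z^0$. Markov's inequality, the Borel--Cantelli lemma and a union over $C'\in\mathbb N$ give \eqref{e:rate}.\qed

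\subsection{Proof of Theorems \ref{t:main} and \ref{t:selection}}

From now on $\F$ satisfies Assumption \ref{a:F}, and $\G_k$ includes the initial data and past selections. All personal bests lie in the compact set $\mathcal K=\{\F\leq\max_{\operatorname{supp}\rho_0}\F\}$. Lemmas \ref{l:ball} and \ref{l:shuffle} do not use convexity; the latter holds with $K'=\exp(\alpha\max_{\mathcal K}\F)$ in place of $K$. Inequality \eqref{e:moment} holds with a constant in place of $R_k^p$. By Fatou's lemma,
\begin{equation}\label{e:rec}
\liminf_k\max_i|x_i^k|<\infty\quad\text{almost surely.}
\end{equation}
Fix $\ve_1>0$ such that $\F(x')<\F(x)+\delta/2$ whenever $\F(x)\leq2\delta$ and $|x'-x|_\infty\leq2\ve_1$.

\begin{proof}[Proof of Theorem \ref{t:main}]
We prove \eqref{e:rate} on the larger event that $f_j^k<3\delta/2$ for some $j,k$. It suffices to show that, almost surely on this event, eventually all $f_i^k<3\delta$. From then on the algorithm coincides with the one for $G$. After rescaling $G$ and $\alpha$, Proposition \ref{p:core} applies with $K=e^{3\alpha\delta}$, by the strong Markov property and the last assertion of Lemma \ref{l:ball}.

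Consider a state with $f_j<3\delta/2$ and $\max_i|x_i|\leq M$, and let $S_0=\{i:f_i\geq2\delta\}$. We show that, with probability bounded below uniformly over such states, within $d$ steps either $S_0$ loses an element or all $f_i<3\delta$. The set $S_0$ never grows, so \eqref{e:rec} and the conditional Borel--Cantelli lemma then conclude the proof. Put $b_0=4(8q)^d$.

\textbf{Case $|S_0|<b_0$.} The members of $S_0$ have no larger weights than the other particles. Hence every consensus point is within $b_0\operatorname{diam}(\mathcal K)/(n-b_0)$ of the convex set $\{\F<2\delta\}$. We take $n_0$ so large that this distance is at most $\ve_1$. With probability bounded below, all particles land within $\ve_1$ of their consensus points. Then all $f_i<3\delta$.

\textbf{Case $|S_0|\geq b_0$.} We move members of $S_0$ to $y_j$, one coordinate at a time, while $y_j$ stays fixed. Suppose that $S_{m-1}\subset S_0$ has been constructed, with $|S_{m-1}|\geq4(8q)^{d-m+1}$. By Lemma \ref{l:shuffle}, each $i\in S_{m-1}$ that is not extreme in coordinate $m$ satisfies
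\[
|x_{i,m}-y_{j,m}|\leq\ve_1\quad\text{or}\quad|z_{i,m}|\geq\ve_1/(2K'n)
\]
with probability at least $1/(4q)$. So for some partition this holds on a set $S_m\subset S_{m-1}$ with $|S_m|\geq|S_{m-1}|/(8q)$. This partition has probability at least $1/N!$. Given it, the following occur together with probability bounded below:
\begin{itemize}
\item each $i\in S_m$ ends the step with $|x_{i,m}-y_{j,m}|\leq\ve_1+\ve_1/d$, and its other coordinates move by at most $\ve_1/d$;
\item the increment of $x_j$ has non-negative scalar product with $\nabla G(x_j)$.
\end{itemize}
The second event only prescribes the signs of the components of $A_j-1$. By convexity it implies that $G(x_j)$ does not decrease, so $j$ is not updated. After $d$ steps, each member of the non-empty set $S_d$ is within $2\ve_1$ of $y_j$ in every coordinate. Its value is then below $2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:selection}]
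For \eqref{e:geo}, it is clear that $N_k$ reaches $N_{\min}$. For \eqref{e:sel}, suppose that $N_k=N'>N_{\min}$ for all large $k$. Any strict decrease of the variance would discard a particle. So the variance is eventually non-decreasing, and by \eqref{e:rec} it has a finite positive limit. At each step, however, two particles at maximal distance share a batch with conditional probability at least $c(N')>0$. Then some $|z_{i,m}^k|$ is at least $c\var(\mathbf x^k)^{1/2}$, and the variance doubles with conditional probability at least $c(N')$. This happens infinitely often, a contradiction.

Here constants may depend on everything except $N_0$, and we may assume that $N_0$ is large. The order in which particles are discarded can be drawn in advance, independently of everything else. After relabeling, the active set is $\{1,\dots,N_k\}$, and particle $1$ is never discarded. By the preceding proof, applied from the time at which $N_k=N_{\min}$, it suffices to show that particle $1$ reaches $\{\F<3\delta/2\}$ with probability at least $1-CN_0^{-c}$.

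Both rules satisfy $N_{k+1}\geq(1-\mu)N_k-1$. Hence $N_k\geq\sqrt{N_0}$ for $k\leq k_0:=\lfloor c\log N_0\rfloor$. By Hoeffding's inequality, outside an event of probability $Ce^{-c\sqrt{N_0}}$, for every $N'\in[\sqrt{N_0},N_0]$ at least $\rho_0(U)N'/2$ of the first $N'$ particles start in $U$. Then, at each step $k<k_0$, with conditional probability at least $c$, particle $1$ is in a full batch whose other members started in $U$. In that case $\bar y_1^k$ is within $\operatorname{diam}(\mathcal K)/n\leq\ve_1$ of the convex set $U$.

Apply Lemma \ref{l:super} to $Z_k=\sum_m|x_{1,m}^k-x_m^*|^p$, with $r_k=1$ and $M$ large. By Markov's inequality, $Z_k\leq M$ for at least half of the steps $k<k_0$, outside an event of probability $Ce^{-ck_0}$. At each such step, particle $1$ lands within $2\ve_1$ of $U$, hence in $\{\F<3\delta/2\}$, with conditional probability at least $c$. All these attempts fail with probability at most $(1-c)^{k_0/2}$. The three error terms add up to at most $CN_0^{-c}$.
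\end{proof}

\subsection{Proof of Theorem \ref{t:nomemory}}

Let $E$ be the event in the statement. Let $\PP$ be the law of the positions and batches, and $\hat\PP$ the same law for $\alpha_k\equiv0$. Let $z_i^k$ and $\hat z_i^k$ be the displacements of $x_i^k$ from the weighted and from the plain mean of its batch. Constants may now depend on $N$.

\textbf{Step 1: change of measure.} The dynamics with $\alpha_k\equiv0$ commutes with translations. Given the noise, the batches and the differences $x_i^0-x_1^0$, at most one value of $x_1^0$ therefore leads to convergence to $x^*$. Since $\rho_0$ has a density, $\hat\PP(E)=0$.

Given the positions of the other particles, each of the equations $z_{i,m}=0$ and $\hat z_{i,m}=0$ has exactly one solution $x_{i,m}$. By induction, under both laws the positions have a density, and both transition kernels are almost surely non-degenerate Gaussians. So the laws are equivalent on finite horizons. The densities $\mathcal L_k=d\hat\PP/d\PP$ up to time $k$ form a non-negative $\PP$-martingale. Its limit $\mathcal L_\infty$ is the density of the absolutely continuous part of $\hat\PP$ with respect to $\PP$ \cite[Section 4.3]{durrett}. Thus $\EE[\mathcal L_\infty\mathbf 1_E]\leq\hat\PP(E)=0$, and it suffices to prove that $\mathcal L_\infty>0$ almost surely on $E$.

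Put $r_k=\max_{i,m}|z_{i,m}^k/\hat z_{i,m}^k-1|$. Comparing the Gaussian densities gives
\begin{equation}\label{e:lik}
|\log\mathcal L_{k+1}-\log\mathcal L_k|\leq Cr_k\Big(1+\max_i|\theta_i^k|^2\Big)\qquad\text{if }r_k\leq1/2.
\end{equation}

\textbf{Step 2: the noise dominates the effect of the weights.} Fix a coordinate, omit its index, and let $W_k$ be the range of the positions. By the Borel--Cantelli lemma, $\PP$-almost surely the following hold for all large $k$ and all $i$.
\begin{enumerate}[(i)]
\item $|A_i^k|\leq k$, and hence $W_{k+1}\leq3kW_k$.
\item $|\hat z_i^k|\geq k^{-3}\max_{j\in B_i^k}|z_j^{k-1}|$. Indeed, given the previous state and both partitions, $\hat z_i^k$ is Gaussian with standard deviation at least $(\sigma/n)\max_{j\in B_i^k}|z_j^{k-1}|$.
\item There is $h\in[k-C\log k,k)$ such that the leftmost and rightmost particles share a batch at step $h$, and $B_i^{h+1}$ contains a maximizer of $|z_j^h|$. Indeed, each pair of consecutive steps has this property with conditional probability at least $c$.
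\end{enumerate}
For $h$ as in (iii), $\max_j|z_j^h|\geq W_h/2$. On $E$, for $h<t\leq k$, the bound on $\alpha_t\F(x_j^t)$ and (i) give
\[
|z_i^t-\hat z_i^t|\leq Ce^{-(\log t)^3}W_t\leq e^{-(\log k)^3+C(\log k)^2}W_h.
\]
Using (ii), we get by induction on $t$ that $|\hat z_i^t|\geq2(4k^3)^{-(t-h)}W_h$ and $|z_i^t|\geq(4k^3)^{-(t-h)}W_h$. At $t=k$ these lower bounds are at least $e^{-C(\log k)^2}W_h$. Hence $r_k\leq e^{-(\log k)^3/2}$ for all large $k$, almost surely on $E$. By \eqref{e:lik} and (i), $\log\mathcal L_k$ has a finite limit there. This proves $\PP(E)=0$.

Finally, $\F(x)\leq C|x-x^*|^2$ near $x^*$ by \ref{a:loc}. So if $\log(1+\alpha_k)=o(k)$, geometric convergence of all particles to $x^*$ implies $E$.\qed

\begin{thebibliography}{99}\small

\bibitem{bdp} P.~Bianchi, R.-A.~Dragomir, V.~Priser. Consensus-based optimization beyond finite-time analysis. arXiv:2509.12907, 2025.

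\bibitem{bdy} P.~Bianchi, R.-A.~Dragomir, Y.~Yesbay. A continuous-time limit for particle swarm optimization. arXiv:2610.07373, 2026.

\bibitem{brv} S.~Bonandin, K.~Riedl, S.~Veneruso. Exploiting structure with anisotropic consensus-based optimization. arXiv:2607.10205, 2026.

\bibitem{bgp} G.~Borghi, S.~Grassi, L.~Pareschi. Consensus based optimization with memory effects: random selection and applications. arXiv:2301.13242, 2023.

\bibitem{bhk} G.~Borghi, H.~Huang, D.~Kim. Long-time stability and convergence of particle swarm optimization. arXiv:2607.24696, 2026.

\bibitem{cjlz} J.~A.~Carrillo, S.~Jin, L.~Li, Y.~Zhu. A consensus-based global optimization method for high dimensional machine learning problems. \emph{ESAIM Control Optim. Calc. Var.} 27, 2021.

\bibitem{durrett} R.~Durrett. \emph{Probability: Theory and Examples}, 5th ed. Cambridge University Press, 2019.

\bibitem{fhkm} M.~Fornasier, H.~Huang, J.~Klemenc, G.~Malaspina. From consensus-based optimization to evolution strategies: proof of global convergence. arXiv:2602.11677, 2026.

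\bibitem{fhps} M.~Fornasier, H.~Huang, L.~Pareschi, P.~S\"unnen. Consensus-based optimization on the sphere: convergence to global minimizers and machine learning. \emph{J. Mach. Learn. Res.} 22, 2021.

\bibitem{fkr} M.~Fornasier, T.~Klock, K.~Riedl. Consensus-based optimization methods converge globally. \emph{SIAM J. Optim.} 34, 2024.

\bibitem{ghkv} N.~Gerber, F.~Hoffmann, D.~Kim, U.~Vaes. Uniform-in-time propagation of chaos for consensus-based optimization. arXiv:2505.08669, 2025.

\bibitem{goldie} C.~M.~Goldie. Implicit renewal theory and tails of solutions of random equations. \emph{Ann. Appl. Probab.} 1, 1991.

\bibitem{ghn} S.~G\"ottlich, J.~Heieck, A.~Neuenkirch. Exponential stability of finite-$N$ consensus-based optimization. arXiv:2510.19565, 2025.

\bibitem{grassi} S.~Grassi, L.~Pareschi. From particle swarm optimization to consensus based optimization: stochastic modeling and mean-field limit. \emph{Math. Models Methods Appl. Sci.} 31, 2021.

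\bibitem{hhk} M.~Herty, H.~Huang, H.~Kouhkouh. Convergence of time-discrete finite particle consensus based optimization in Hilbert spaces. arXiv:2608.23066, 2026.

\bibitem{hkt} F.~Hoffmann, D.~Kim, R.~Teegavarapu. From consensus-based optimization to particle swarm optimization: convergence guarantees under drift-diffusion coupling. arXiv:2609.17002, 2026.

\bibitem{hqr} H.~Huang, J.~Qiu, K.~Riedl. On the global convergence of particle swarm optimization methods. \emph{Appl. Math. Optim.} 88, 2023.

\bibitem{kesten} H.~Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131, 1973.

\bibitem{pinnau} R.~Pinnau, C.~Totzeck, O.~Tse, S.~Martin. A consensus-based model for global optimization and its mean-field limit. \emph{Math. Models Methods Appl. Sci.} 27, 2017.

\bibitem{rsw} A.~Ra\ss, M.~Schmitt, R.~Wanka. Explanation of stagnation at points that are not local optima in particle swarm optimization by potential analysis. arXiv:1504.08241, 2015.

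\bibitem{riedl} K.~Riedl. Leveraging memory effects and gradient information in consensus-based optimization: on global convergence in mean-field law. arXiv:2211.12184, 2022.

\bibitem{sw} M.~Schmitt, R.~Wanka. Particle swarm optimization almost surely finds local optima. \emph{Theoret. Comput. Sci.} 561, 2015.

\bibitem{totzeck} C.~Totzeck, M.-T.~Wolfram. Consensus-based global optimization with personal best. \emph{Math. Biosci. Eng.} 17, 2020.

\end{thebibliography}
\end{document}
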